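# Approximation schemes for the expected maximum of many Gaussian linear functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider choosing $k$ feasible subsets of $n$ items, whose scores are jointly Gaussian with nonnegative means, so as to maximize the expected score of the best subset. When the covariance is diagonal plus a fixed number of factors, we give randomized $(1-\varepsilon)$-approximations that run in time polynomial in both $n$ and $k$, in two settings. In the first, $k$ is arbitrary, the coefficients of variation are bounded, and linear optimization with one budget constraint is tractable. This covers fantasy lineups, knapsacks, paths in acyclic graphs, perfect matchings and matroid bases. In the second, the variances are arbitrary, the subsets are matchings or common independent sets of two matroids, and $k$ exceeds a constant depending on $\varepsilon$ and the number of factors. For arbitrary covariance with bounded coefficients of variation, a linear optimization oracle yields a $(1-\varepsilon)$-approximation in time $n^{O(\log k)}$ for fixed $\varepsilon$. Under the randomized Gap-ETH, this exponent has the optimal order for every sufficiently small $\varepsilon$.

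## 1. Introduction

Take $\ell$ pairs of items with independent $\mathcal N(1,1)$ scores, and call a choice of one item from each pair an *entry*. Every entry scores $\ell$ in expectation. The better of two complementary entries scores $\ell+\sqrt{\ell/\pi}$, and the best of all $2^\ell$ entries scores $\ell+\ell/\sqrt\pi$. A collection of entries can thus be worth much more than any of its members, and its worth depends on how they overlap. This paper is about choosing $k$ entries from an exponentially large family so that the expected best score is as large as possible.

Bergman, Cardonha, Imbrogno and Lozano (2021) studied this problem for $k=2$. They proved that it is NP-hard even without constraints, and they solved it by cutting planes built on the closed formula for the expected maximum of two Gaussians. They left three or more entries for future work. For general $k$ there is no comparable formula. The objective is submodular, but this gives the greedy algorithm a guarantee of only $1-1/e$ (Nemhauser et al. 1978). Moreover, each greedy step is itself a nonlinear optimization over exponentially many entries.

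We prove three results, all for nonnegative means. Let $\nu\ge1$ bound the ratio of each item's standard deviation to its mean.

- **Factor models admit a scheme polynomial in $n$ and $k$** (Theorem 3, the main result). Fix $\varepsilon$ and the number of factors. If $\nu$ is fixed and linear optimization with one budget is tractable, we obtain a $(1-\varepsilon)$-approximation for every $k$. For matchings and matroid intersections we need no bound on $\nu$, provided that $k$ exceeds a constant.
- **Arbitrary covariances admit a quasi-polynomial scheme** (Theorem 2). Given a linear optimization oracle, time $n^{O(\nu^2\log k/\varepsilon^2)}$ suffices when $k$ is large in terms of $\varepsilon$. For fixed $k$ and $\nu$ there is a polynomial-time scheme, even if constraints link the entries.
- **This exponent cannot be improved** (Theorem 1). Under the randomized Gap-ETH and for small $\varepsilon$, arbitrary covariances require time $n^{\Omega(\nu^2\log k/\varepsilon^2)}$.

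The main result rests on three observations. First, the optimum barely changes when a large $k$ is divided by $\log k$, so crude greedy steps lose almost nothing. Second, an entry is nearly as useful as the unknown best one if it nearly matches that entry's mean and its distance to each entry already chosen. Third, all of these distance requirements can be met after guessing only $O(\log nk)$ bits. The exponents in our running times are large, and we make no claim of practical speed.

Section 2 sets up the problem and discusses earlier work. Section 3 proves the lower bound, Section 4 gives the algorithms, and Section 5 lists what remains open.

## 2. Problem Description and Featured Applications

Let $Y\sim\mathcal N(\mu,\Sigma)$ be the scores of $n\ge2$ items, and let $\sigma_j^2=\Sigma_{jj}$. **We assume $\mu\ge0$ throughout.** We identify $x\in\{0,1\}^n$ with a set of items. For any vector $a$ we write $a(x)=\sum_j a_jx_j$, also when $x$ is fractional, and we put $Z(x)=Y(x)$. For $k\ge2$ and nonempty $\Omega\subseteq\{0,1\}^{k\times n}$, the problem is

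$$
\mathrm{OPT}_k=\max_{(x_1,\dots,x_k)\in\Omega}\ \mathbb E\Big[\max_{i\le k}Z(x_i)\Big].\tag{P}
$$

Except in Theorem 2(a), we take $\Omega=\mathcal F^k$ for a family $\mathcal F$ of feasible entries. For a collection $S$ of entries, let

$$
M_S=\max_{u\in S}Z(u),\qquad \operatorname{val}(S)=\mathbb E M_S,\qquad \operatorname{gain}_S(x)=\mathbb E\,(Z(x)-M_S)^+ .
$$

Two conditions on the distribution are used, each only where stated.

- **(V$_\nu$)** $\sigma_j\le\nu\mu_j$ for all $j$, where $\nu\ge1$. This holds with $\nu=1$ if each score is negative with probability at most $0.15$.
- **(F$_r$)** $Y_j=\mu_j+(Bf)_j+\sqrt{w_j}\,g_j$, where $B\in\mathbb R^{n\times r}$ and $w\ge0$ are given and $f,g$ are independent standard Gaussian vectors. The loadings may have either sign. Independent scores are the case $r=0$.

A *linear oracle* maximizes an integer linear function over the feasible set. A *budgeted oracle* for $\mathcal F$ receives integer vectors $c$ and $a\ge0$, and an integer $b$ such that $a(y)\ge b$ for some $y\in\mathcal F$. It returns $x\in\mathcal F$ with

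$$
c(x)\ge\max\{c(y):y\in\mathcal F,\ a(y)\ge b\},\qquad a(x)\ge b-\max_j a_j .
$$

Taking $a=0$ and $b=0$ gives a linear oracle. Both oracles may take time polynomial in the number of variables and in the *magnitude* of the coefficients.

Our algorithms use real arithmetic and Gaussian sampling, and they succeed with probability at least $2/3$. We ignore the exponentially small numerical errors of convex programming.

**Featured Application 1: Multi-Entry Contests**

A fantasy lineup must satisfy a salary cap and a fixed number of counting constraints. Dynamic programming over the players, which records the least salary for each value of $c$, $a$ and the counts, is a budgeted oracle. The same holds for knapsacks.

Hunter et al. (2016) and Haugh and Singal (2021) build many lineups one at a time while limiting the overlap with earlier ones. Decary et al. (2024) develop heuristics for the expected maximum in tournament pools. Our main algorithm also proceeds by limiting overlaps. The point of the analysis is that near-optimal limits can be enforced in polynomial time.

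**Featured Application 2: Solution Portfolios**

Here one precomputes $k$ paths, matchings or trees, and uses the best once the weights are revealed. Budgeted oracles exist for paths in acyclic graphs, by dynamic programming, and for perfect matchings, by the randomized exact-weight algorithm of Mulmuley et al. (1987).

They also exist for the bases, or the independent sets, of any matroid, as in Ravi and Goemans (1996). Some optimum of the budgeted linear program lies on an edge of the matroid polytope. The endpoints of this edge differ in $a$-value by at most $\max_j a_j$, so one can return the endpoint with the larger $c$-value.

The closest earlier guarantee is due to Drygala et al. (2024). They give a constant-factor approximation, polynomial in $n$ and $k$, for one matroid and independent Bernoulli weights. Their distributions differ from ours, so neither result contains the other. Kleinberg et al. (2004) give a scheme for fixed $k$ and dense, explicitly listed scenarios under a cardinality constraint. Schemes are also known for selecting *independent* variables to maximize their expected maximum or top sum (Mehta et al. 2020; Liu 2026), but overlapping entries are dependent. We know of no earlier approximation scheme for (P) over the families above with $k$ part of the input.

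## 3. Computational Complexity

We use the randomized Gap-ETH (Dinur 2016; Manurangsi and Raghavendra 2017) in its standard bounded-occurrence form. It concerns 3-CNF formulas with $m$ clauses and at most $d$ occurrences of each variable. It asserts that, for some constants $d$ and $\beta_0,\delta>0$, no randomized algorithm running in time $O(2^{\beta_0m})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\delta m$ clauses.

**Theorem 1.** *Assume the randomized Gap-ETH. There are $c_*,\varepsilon_0>0$ such that, for every fixed $k\ge2$, $\nu\ge1$ and $\varepsilon\le\varepsilon_0$, no algorithm finds a $(1-\varepsilon)$-approximation for (P) under (V$_\nu$) in time $O(n^{c_*\nu^2\ln k/\varepsilon^2})$. This holds even if all means are $1$, all covariances are nonnegative, and an entry consists of one item from each class of a partition.*

Two known facts are needed here and later. The first is that the expected maximum $\Gamma_k$ of $k$ independent standard normals is positive for $k\ge2$ and satisfies $\Gamma_k\sim\sqrt{2\ln k}$. The second is the Sudakov–Fernique inequality with means (Vitale 2000):

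> **(SF)** If Gaussian vectors $X,X'$ satisfy $\mathbb EX_i\le\mathbb EX_i'$ and $\operatorname{Var}(X_i-X_j)\le\operatorname{Var}(X_i'-X_j')$ for all $i,j$, then $\mathbb E\max_iX_i\le\mathbb E\max_iX_i'$.

**Proof of Theorem 1.** We group clauses, as is usual in reductions from Gap-ETH. Put

$$
\chi=\frac{\delta}{3d^2},\qquad p=\Big\lfloor\frac{\chi^2\nu^2\Gamma_k^2}{25d\,\varepsilon^2}\Big\rfloor .
$$

For small $\varepsilon_0$ we have $p\ge\nu^2\Gamma_k^2$ and $p=\Theta(\nu^2\ln k/\varepsilon^2)$. Split the $m\ge p$ clauses into $p$ nonempty groups of size at most $q=\lceil m/p\rceil$.

An item consists of a group, a label in $[k]$, and a separate satisfying assignment for each clause of that group. Hence $n\le kp7^q$. An entry takes one item for each group.

Fix orthonormal vectors indexed by triples (label, variable, truth value). For item $j$, add up the vectors corresponding to its at most $3q$ variable occurrences, and multiply by $\nu/\sqrt{3qd}$ to obtain $v_j$. No summand occurs more than $d$ times, so $|v_j|\le\nu$. Let $Y_j=1+\langle v_j,g\rangle$ for a standard Gaussian vector $g$.

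If variable $z$ occurs $d_z$ times, put $D=\sum_zd_z^2$ and $V=\nu^2D/(3qd)$. Since $m\le D\le3dm$, we have $\nu^2p/(6d)\le V\le\nu^2p$.

**Claim 1.** *If every assignment violates at least $\delta m$ clauses, then every entry has variance at most $(1-\chi)^2V$.*

*Proof.* Fix an entry, and call a variable split if its occurrences receive both truth values. The values of the other variables satisfy every clause that has no split variable. So at least $\delta m/d$ variables are split. Before scaling, variable $z$ contributes at most $d_z^2$ to the variance, and at most $d_z^2-2$ if it is split. The variance is therefore at most $(1-2\delta m/(dD))V\le(1-2\chi)V\le(1-\chi)^2V$. ∎

**Claim 2.** *If the formula is satisfiable, then every $(1-\varepsilon)$-approximate solution contains an entry of variance greater than $(1-\chi)^2V$.*

*Proof.* Using one satisfying assignment with each of the $k$ labels gives $k$ independent $\mathcal N(p,V)$ scores. Their value is $p+\Gamma_k\sqrt V$, which is at most $2p$.

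Now take $k$ entries, each of variance at most $(1-\chi)^2V$. Their covariances are nonnegative, so (SF) bounds their value by $p+(1-\chi)\Gamma_k\sqrt V$. The two values differ by at least $\chi\nu\Gamma_k\sqrt{p/(6d)}$. By the choice of $p$, this exceeds $2\varepsilon p$. ∎

The variances of the returned entries therefore distinguish the two cases. If $c_*$ and $\varepsilon_0$ are small enough, building the instance and running the algorithm take time $O(2^{\beta_0m})$, a contradiction. ∎

## 4. Approximation Algorithms

### 4.1 A Greedy Framework

Let $0<\varepsilon<1$ and $L=\ln k$. In every result below, either (V$_\nu$) holds or $\mathcal F$ is closed under taking subsets. In the second setting we put $\nu=3$.

**Normalization.** Use the linear oracle to find the items that occur in no feasible solution, and set their scores to zero. Let $R=\max_j(\mu_j+\sigma_j)$, which we may assume is positive. Then $\mathrm{OPT}_k\le nR$. Under (V$_\nu$) we have $\mathrm{OPT}_k\ge\max_j\mu_j\ge R/(1+\nu)$. For subset-closed families we have $\mathrm{OPT}_k\ge\max_j\mathbb EY_j^+\ge R/4$.

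By trying $O(\log n\nu)$ scalings and keeping the best output, we may assume $\frac12\le\mathrm{OPT}_k\le1$. It then suffices to reach value $\mathrm{OPT}_k-7\varepsilon$ and rescale $\varepsilon$. Every entry $x$ of a feasible solution satisfies

$$
0\le\mu(x)\le1,\qquad\operatorname{Var}Z(x)\le\nu^2.\tag{1}
$$

For subset-closed families, the variance bound follows from $1\ge\operatorname{val}(\{\emptyset,x\})\ge\sqrt{\operatorname{Var}Z(x)/2\pi}$.

By (1), $M_S$ is a $\nu$-Lipschitz function of a standard Gaussian vector. Thus $\operatorname{Var}M_S\le\nu^2$, and simulation estimates values and gains to inverse-polynomial accuracy with exponentially small failure probability. We will also use that a centered Gaussian $\xi$ satisfies

$$
\mathbb E(\xi-\varepsilon)^+\le\mathbb E[\xi\mathbf 1_{\xi>\varepsilon}]\le k^{-3}\qquad\text{if }\operatorname{Var}\xi\le\frac{\varepsilon^2}{6L}.\tag{2}
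$$

The next lemma is what removes the factor $1-1/e$. Its proof is in the Appendix. It is related to the sparsification theorems of De et al. (2024) and Nadimpalli (2026), which keep far fewer variables but change their means.

**Lemma 1.** *If $N$ exceeds an absolute constant, then among any $N$ jointly Gaussian variables with nonnegative means, one can be deleted while keeping a fraction $1-4/(N\ln N)$ of the expected maximum.*

Put $h=\lfloor k/L\rfloor$. Applying Lemma 1 for $N=k,\dots,h+1$ shows that, for $k$ large in terms of $\varepsilon$,

$$
\mathrm{OPT}_h\ge\Big(1-4\ln\frac{\ln k}{\ln h}\Big)\mathrm{OPT}_k\ge\mathrm{OPT}_k-\varepsilon.\tag{3}
$$

> **Algorithm 1** (parameter $0<\alpha\le1$).
> 1. Let $S$ consist of any one entry of $\mathcal F$.
> 2. Repeat $k-1$ times: add to $S$ an entry $x\in\mathcal F$ with
> $$\operatorname{gain}_S(x)\ge\frac\alpha h\big(\mathrm{OPT}_h-\operatorname{val}(S)-5\varepsilon\big)-\frac2{k^2}.\tag{4}$$

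**Lemma 2.** *If $k$ is large in terms of $\varepsilon$ and $\alpha$, Algorithm 1 reaches value at least $\mathrm{OPT}_k-7\varepsilon$.*

**Proof.** The quantity $\Delta=\mathrm{OPT}_h-\operatorname{val}(S)-5\varepsilon$ is initially at most $1$. Each step replaces it by at most $(1-\alpha/h)\Delta+2/k^2$. At the end, $\Delta\le e^{-\alpha(k-1)/h}+2/k\le\varepsilon$. Now apply (3). ∎

To implement Step 2, we compare with an optimal collection $S^*$ of $h$ entries. For every $t$,

$$
\sum_{x^*\in S^*}\big(Z(x^*)-M_S-t\big)^+\ \ge\ M_{S^*}-M_S-t.\tag{5}
$$

### 4.2 A Baseline Scheme for Arbitrary Covariances

**Theorem 2.** *Assume $\mu\ge0$ and (V$_\nu$), with $\Sigma$ otherwise arbitrary. A $(1-\varepsilon)$-approximation for (P) can be found*

*(a) in time $n^{O(k\nu^2\ln k/\varepsilon^2)}$, for any $\Omega$ with a linear oracle;*

*(b) in time $n^{O(\nu^2\ln k/\varepsilon^2)}$, if $\Omega=\mathcal F^k$, $\mathcal F$ has a linear oracle, and $k\ge k_0(\varepsilon)$.*

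The proof combines Maurey's sampling argument, used algorithmically as in Barman (2015), with the Frank–Wolfe method. Choose vectors $v_j$ with Gram matrix $\Sigma$. Put $\psi(y)=(\mu(y),\sum_jy_jv_j)$ and $\zeta=\varepsilon/(3\sqrt{6L})$.

**Lemma 3.** *Let $(\Omega',m)$ be $(\Omega,k)$ or $(\mathcal F,1)$. In time $n^{O(m\nu^2L/\varepsilon^2)}$ one can compute $\mathcal L\subseteq\Omega'$ such that every $x^*\in\Omega'$ has a point $y\in\operatorname{conv}\mathcal L$ with $|\psi(y_i)-\psi(x_i^*)|\le3\zeta$ for all $i\le m$.*

**Proof.** Given an entry $x$, define a random vector that equals $(1,v_j/\mu_j)$ with probability $\mu_j$ for each $j\in x$ with $\mu_j>0$, and equals $0$ otherwise. This is possible by (1). By (V$_\nu$), its mean is $\psi(x)$ and its squared norm is at most $2\nu^2$.

The average of $q=\lceil2\nu^2/\zeta^2\rceil$ independent copies has mean square error at most $\zeta^2$. So the set $\mathcal Z$ of all such averages, which has at most $(n+1)^q$ points, contains a point within $\zeta$ of every $\psi(x)$.

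For each $z\in\mathcal Z^m$, minimize

$$
H_z(y)=\sum_{i\le m}\big((|\psi(y_i)-z_i|-\zeta)^+\big)^2
$$

over $\operatorname{conv}\Omega'$. In the coordinates $\psi$, this function is convex with a $2$-Lipschitz gradient, and the domain has squared diameter at most $8m\nu^2$. The Frank–Wolfe method therefore reaches error $\zeta^2$ in $O(m\nu^2/\zeta^2)$ steps (Jaggi 2013). Each step needs a linear optimization with additive error at most a small multiple of $\zeta^2$, which the oracle supplies after we round the coefficients.

Let $\mathcal L$ contain all starting points and oracle outputs. For a suitable $z$ we have $H_z(x^*)=0$. The last iterate $y$ then has $|\psi(y_i)-z_i|\le2\zeta$ for all $i$, which proves the lemma. ∎

**Proof of Theorem 2.** (a) Let $x^*$ be optimal and take $y$ from Lemma 3. Each $Z(x_i^*)-Z(y_i)$ has mean and standard deviation at most $3\zeta$. So the objective at $y$ is at least $\mathrm{OPT}_k-3\zeta(1+\sqrt{2L})\ge\mathrm{OPT}_k-2\varepsilon$. The objective is convex, so some member of $\mathcal L$ is at least as good. We select from $\mathcal L$ by simulation.

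(b) Given $x^*\in\mathcal F$, take $y$ from Lemma 3. By (2),

$$
\mathbb E\big(Z(x^*)-M_S-2\varepsilon\big)^+\le\operatorname{gain}_S(y)+k^{-3}.
$$

By convexity, some $x\in\mathcal L$ has at least the gain of $y$. Average over $x^*\in S^*$ and use (5). An entry of $\mathcal L$ whose gain is within $k^{-2}$ of the largest then satisfies (4) with $\alpha=1$, and Lemma 2 applies. ∎

### 4.3 A Polynomial-Time Scheme for Factor Models

**Theorem 3.** *Fix $\varepsilon>0$ and $r\ge0$. Assume $\mu\ge0$, (F$_r$) and $\Omega=\mathcal F^k$. A $(1-\varepsilon)$-approximation for (P) can be found in time polynomial in $n$ and $k$ in each of the following cases.*

*(a) Condition (V$_\nu$) holds for a fixed $\nu$, and $\mathcal F$ has a budgeted oracle. Here $k$ is arbitrary.*

*(b) $\mathcal F$ consists of the matchings of a multigraph or the common independent sets of two matroids, and $k\ge k_0(\varepsilon,r)$. Here the variances are arbitrary.*

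By Theorem 1, condition (F$_r$) cannot be dropped from (a) under Gap-ETH. The restriction on $k$ cannot be dropped from (b) unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Indeed, with independent standard normal scores, two matchings $x,y$ have value $\sqrt{|x\triangle y|/2\pi}$, and finding a largest union of two matchings is APX-hard (Feige et al. 2002).

If $k$ is bounded in case (a), Theorem 2(a) applies. From now on we therefore assume that $k$ is large, and constants may depend on $\varepsilon,r,\nu$.

Put $\rho=(1+2\nu)\sqrt r/\varepsilon$ and $c_0=1+\nu\rho$. Partition the ball $\{|f|\le\rho\}\subseteq\mathbb R^r$ into a constant number $1/\alpha$ of cells of diameter at most $\varepsilon/\nu$. For each cell $Q$, pick $f_Q\in Q$ and let $c_Q=\mu+Bf_Q$. The coordinates of $c_Q$ are at most $c_0$ in absolute value. Since (1) gives $|B^{\mathsf T}x|\le\nu$, every $x\in\mathcal F$ and $f\in Q$ satisfy

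$$
|c_Q(x)|\le c_0,\qquad|(\mu+Bf)(x)-c_Q(x)|\le\varepsilon.\tag{6}
$$

Given $f$, the variance of $Z(x)-Z(u)$ is $w(x\triangle u)$. The next proposition says that $k$ such distances of an unknown entry can be matched at once.

**Proposition 1.** *In either case of Theorem 3, let $S\subseteq\mathcal F$ have at most $k$ entries and let $c=c_Q$. One can generate in polynomial time a random list of feasible entries with the following property. For each fixed $x^*\in\mathcal F$, with probability at least $1-k^{-3}$, the list contains an $x$ such that*

$$
c(x)\ge c(x^*)-\varepsilon,\qquad w(x\triangle u)\ge w(x^*\triangle u)-\frac{\varepsilon^2}{6L}\quad\text{for all }u\in S.\tag{7}
$$

**Proof of Theorem 3, given Proposition 1.** Suppose that $x$ satisfies (7), and let $\xi\sim\mathcal N(0,\varepsilon^2/6L)$ be independent of $f$ and $g$. Condition on a value $f\in Q$. Append to the vector $(Z(u))_{u\in S}$ either $Z(x^*)-4\varepsilon$ or $Z(x)+\xi-\varepsilon$.

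By (6) and (7), the second choice has at least the mean of the first, and its difference from each $Z(u)$ has at least the same variance. Hence (SF) and (2) give

$$
\mathbb E\big[(Z(x^*)-M_S-4\varepsilon)^+\mid f\big]\le\mathbb E\big[(Z(x)-M_S)^+\mid f\big]+k^{-3}.
$$

Integrating over $Q$ yields

$$
\operatorname{gain}_S(x)\ge\mathbb E\big[\mathbf 1_{f\in Q}\,(Z(x^*)-M_S-4\varepsilon)^+\big]-k^{-3}.\tag{8}
$$

We have $\|M_{S^*}-M_S\|_2\le1+2\nu$ and $\Pr(|f|>\rho)\le\varepsilon^2/(1+2\nu)^2$. By Cauchy–Schwarz, the event $|f|>\rho$ contributes at most $\varepsilon$ to $\mathbb E(M_{S^*}-M_S)$. So by (5), the expectations on the right of (8), summed over the $h/\alpha$ pairs $(Q,x^*)$ with $x^*\in S^*$, total at least $\mathrm{OPT}_h-\operatorname{val}(S)-5\varepsilon$. Some pair achieves the average.

Generate the lists for all cells, and select by simulation an entry whose gain is within $k^{-2}$ of the largest. With probability $1-O(k^{-3})$ it satisfies (4). A union bound over the steps and Lemma 2 finish the proof. ∎

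### 4.4 Matching the Distances of an Unknown Entry

We now prove Proposition 1. Put

$$
\eta=\frac{\varepsilon^2}{66L},\qquad\tau=\frac\kappa{L^2},\qquad J=\{j:w_j>\tau\}.
$$

Here $\kappa\in(0,1)$ is a constant small enough that $\nu\sqrt\tau\le\eta$. Section 4.4.4 imposes two further upper bounds on $\kappa$. Note that $\eta L$ is a constant. We call the items of $J$ *large* and the others *small*.

Because $w(x\triangle u)=w(x)+w(u)-2w(x\cap u)$, condition (7) follows from

$$
c(x)\ge c(x^*)-\varepsilon,\qquad w(x)\ge w(x^*)-3\eta,\qquad w(x\cap u)\le w(x^*\cap u)+4\eta\quad(u\in S).\tag{9}
$$

We describe a polynomial-time trial that achieves (9) with probability $(nk)^{-O(1)}$. The list consists of the outputs of polynomially many trials. To *guess* means to choose uniformly among the stated possibilities. A trial is discarded if its guesses make a subproblem infeasible.

**Lemma 4.** *There is $s=O(L)$ such that $|x\cap J|\le s$ for all $x\in\mathcal F$. Moreover, $w(x\setminus J)\le\eta$ in case (a), and $w(x\setminus J)\le14/L$ in case (b).*

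**Proof.** In case (a), $\sum_{j\in x}\sqrt{w_j}\le\nu\mu(x)\le\nu$. Thus $|x\cap J|\le\nu/\sqrt\tau$ and $w(x\setminus J)\le\nu\sqrt\tau$.

In case (b), put $\ell=\lfloor\log_2k\rfloor\ge L$ and $\omega=7/\ell^2\ge\tau$. Suppose that $\sum_{j\in x}\min(w_j,\omega)\ge2\omega\ell$. Filling groups one at a time gives disjoint sets $G_1,\dots,G_\ell\subseteq x$ with $w(G_i)\ge\omega$. Their $2^\ell\le k$ unions are feasible and have value

$$
\sum_i\mathbb EZ(G_i)^+\ge\ell\sqrt{\omega/2\pi}>1,
$$

a contradiction. Hence $\sum_{j\in x}\min(w_j,\omega)\le14/L$. This bounds both $w(x\setminus J)$ and $\tau|x\cap J|$. ∎

#### 4.4.1 Random Pools of Large Items

We will confine the large items to a random pool that contains those of $x^*$ and otherwise meets each earlier entry very little. This is a weighted form of random separation (Cai et al. 2006).

**Lemma 5.** *Given a nonempty $\mathcal U\subseteq\mathcal F$ with $|\mathcal U|\le2k$, one can sample sets $C\subseteq P\subseteq J$ in polynomial time with the following property. Let $T\subseteq J$ satisfy $w(T\setminus(u_0\cup\{j_0\}))\le5/L$ for some $u_0\in\mathcal U$ and some item $j_0$. Then, with probability $(nk)^{-O(1)}$:*

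*(i) $C\subseteq T\subseteq P$;*

*(ii) $w(T\setminus C)\le5/L$, and $w_j\le\sqrt\tau$ for all $j\in P\setminus C$;*

*(iii) $w(P\cap u)\le w(T\cap u)+\eta$ for all $u\in\mathcal U$.*

**Proof.** Guess $u_0\in\mathcal U$, a subset of $u_0\cap J$, and at most $1+5/\sqrt\kappa$ further items of $J$. Let $C$ consist of the guessed items. By Lemma 4 there are $(nk)^{O(1)}$ possibilities. One of them is

$$
C=\big(T\cap(u_0\cup\{j_0\})\big)\cup\{j\in T:w_j>\sqrt\tau\},
$$

and we condition on this choice.

Put $\beta=(s+\ln4k)/\eta=O(L^2)$. Form $P$ from $C$ by adding each $j\in J\setminus C$ with $w_j\le\sqrt\tau$ independently, with probability $e^{-\beta w_j}$. Then (ii) holds. Property (i) holds with probability

$$
e^{-\beta w(T\setminus C)}\ge e^{-5\beta/L}=k^{-O(1)}.
$$

Conditioning on (i) does not affect the items outside $T$. For $u\in\mathcal U$, each item of $u\cap J$ contributes a factor of at most $2$ to $\mathbb E\exp\big(\beta w((P\setminus T)\cap u)\big)$. By Markov's inequality, (iii) fails for $u$ with probability at most $2^se^{-\beta\eta}\le1/(4k)$. So (iii) holds with conditional probability at least $1/2$. ∎

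#### 4.4.2 Anchors

Lemma 5 requires the large items of $x^*$ to lie mostly inside a known entry. Fewer than $k$ entries serve this purpose for all $x^*$ at once.

**Lemma 6.** *In polynomial time, and with probability at least $1-k^{-4}$, one can find $\mathcal A\subseteq\mathcal F$ with $|\mathcal A|<k$ such that every $x^*\in\mathcal F$ has some $u\in\mathcal A$ with $w((x^*\cap J)\setminus u)\le5/L$.*

**Proof.** Start with any one entry and repeat the following attempt. Sample $P$ by Lemma 5 with $\mathcal U=\mathcal A$. Find $x\in\mathcal F$ that maximizes $w(x\cap P)$ up to an error $\eta$, by giving the linear oracle the weights $\lfloor nw_j/\eta\rfloor$ on $P$. Add $x$ to $\mathcal A$ if $w(x\setminus u)\ge5/(2L)$ for all $u\in\mathcal A$.

The set $\mathcal A$ never reaches size $k$. Otherwise (SF), applied against independent $\mathcal N(0,5/(4L))$ variables, would give $\operatorname{val}(\mathcal A)\ge\Gamma_k\sqrt{5/(4L)}>1$.

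Suppose that the required property currently fails for some $x^*$. Take an inclusion-minimal $T\subseteq x^*\cap J$ with $w(T\setminus u)>5/L$ for all $u\in\mathcal A$. By minimality, $T$ satisfies the hypothesis of Lemma 5 with any $j_0\in T$. When (i) and (iii) hold, we have $w(x\cap P)\ge w(T)-\eta$. Thus, for all $u\in\mathcal A$,

$$
w(x\setminus u)\ge w(x\cap P)-w(P\cap u)\ge w(T\setminus u)-2\eta\ge\frac5{2L}.
$$

Each attempt therefore adds an entry with probability $(nk)^{-O(1)}$. It suffices to stop after polynomially many consecutive unsuccessful attempts. ∎

Compute $\mathcal A$ once. Each trial begins by sampling $(C,P)$ with $\mathcal U=S\cup\mathcal A$. We condition on (i)–(iii) for $T=x^*\cap J$.

#### 4.4.3 Completing the Entry in Case (a)

Put $a_j=\lfloor nw_j/\eta\rfloor$ on $P\setminus C$, and $a_j=0$ elsewhere. By (ii), $a_j\le n$. Guess $b=a(x^*)\in\{0,\dots,n^2\}$.

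Put $\hat c_j=\lfloor nc_j/\varepsilon\rfloor$ and $N=1+\sum_j|\hat c_j|$. Call the budgeted oracle with $a$, $b$ and the objective

$$
\hat c+N(\mathbf 1_C-\mathbf 1_{J\setminus P}).
$$

All coefficients are polynomially bounded. The output $x$ has objective value at least that of $x^*$. By the choice of $N$, this forces $C\subseteq x$, $x\cap J\subseteq P$ and $\hat c(x)\ge\hat c(x^*)$. In particular, $c(x)\ge c(x^*)-\varepsilon$.

From $a(x)\ge b-n$ we get $w(x\setminus C)\ge w(T\setminus C)-2\eta$. With Lemma 4, this gives $w(x)\ge w(T)-2\eta\ge w(x^*)-3\eta$. Finally, for $u\in S$, (iii) and Lemma 4 give

$$
w(x\cap u)\le w(P\cap u)+w(u\setminus J)\le w(x^*\cap u)+2\eta.
$$

Thus (9) holds.

#### 4.4.4 Completing the Entry in Case (b)

The small items now carry substantial variance, so their overlaps must be controlled as well. From grids of polynomial size, guess $t_1\in[c(x^*)-\varepsilon/2,\,c(x^*)]$ and $t_2\in[w(x^*)-\eta,\,w(x^*)]$. The polytope

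$$
K=\{y\in\operatorname{conv}\mathcal F:\ y=1\text{ on }C,\ \ y=0\text{ on }J\setminus P,\ \ c(y)\ge t_1,\ \ w(y)\ge t_2\}
$$

contains $x^*$ and admits polynomial-time separation. Define $\langle y,y'\rangle_w=\sum_{j\notin J}w_jy_jy_j'$, with associated seminorm $\|\cdot\|_w$. By Lemma 4, $\|u\|_w^2\le14/L$ for all $u\in\mathcal F$.

Call an inequality $\langle y,u\rangle_w\le t$ a *cut* if $u\in S$ and $t$ is a multiple of $\eta$ in $[0,15/L]$. A constant number of cuts controls all $k$ overlaps. The argument is of the kind used for core-sets (Bădoiu and Clarkson 2003).

**Lemma 7.** *There is a set of at most $(14/(\eta L))^2$ cuts such that any minimizer $y$ of $\|y\|_w$ over $K$, subject to these cuts, satisfies*

$$
\langle y,u\rangle_w\le\langle x^*,u\rangle_w+2\eta\quad\text{for all }u\in S.\tag{10}
$$

**Proof.** Begin with no cuts. If a minimizer $y$ violates (10) for $u$, add the cut for $u$ with $t\in[\langle x^*,u\rangle_w,\ \langle x^*,u\rangle_w+\eta]$. The point $x^*$ remains feasible.

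A new minimizer $y'$ has $\langle y-y',u\rangle_w>\eta$, so $\|y-y'\|_w^2>\eta^2L/14$. Since $y$ minimizes the seminorm over a convex set containing $y'$,

$$
\|y'\|_w^2\ge\|y\|_w^2+\|y-y'\|_w^2.
$$

The minimum squared seminorm never exceeds $\|x^*\|_w^2\le14/L$. This bounds the number of cuts. ∎

Guess these cuts and compute $y$ by convex programming. We round it using the following theorem of Chekuri, Vondrák and Zenklusen (2011).

> Let $y$ lie in a matching polytope or a matroid intersection polytope, and fix $\gamma\in(0,\frac12)$. One can sample in polynomial time a feasible set $x$ with $\mathbb Ex=(1-\gamma)y$. There is $\lambda=\lambda(\gamma)>0$ such that the following holds for $a\in[0,A]^n$ and $0<t\le m$. If $m\le\mathbb Ea(x)$, then $\Pr(a(x)\le m-t)\le e^{-\lambda t^2/(Am)}$. If $m\ge\mathbb Ea(x)$, the same bound holds for $\Pr(a(x)\ge m+t)$.

Take $\gamma=\min\{\eta L/19,\ \varepsilon/(8c_0)\}$, a constant that does not depend on $\kappa$. Delete $J\setminus P$ and contract $C$; for matchings, contracting means deleting the endpoints of $C$. The remaining coordinates of $y$ lie in the polytope of the smaller instance. Round them, and add $C$ back to obtain $x\in\mathcal F$. We check the three parts of (9).

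*Mean.* By (6),

$$
\mathbb Ec(x)=(1-\gamma)c(y)+\gamma c(C)\ge c(y)-2\gamma c_0\ge c(x^*)-3\varepsilon/4.
$$

The variable $c(x)-c(x^*)+\varepsilon$ is at most $3c_0$ and has mean at least $\varepsilon/4$. So it is nonnegative with probability at least $\varepsilon/(12c_0)$.

*Variance.* By (ii) and Lemma 4, $w(x^*\setminus C)\le19/L$. Therefore

$$
\mathbb Ew(x\setminus C)\ge(1-\gamma)\big(w(x^*\setminus C)-\eta\big)\ge m:=w(x^*\setminus C)-2\eta.
$$

We need $w(x\setminus C)\ge m-\eta$, which is automatic if $m<\eta$. Otherwise use the lower tail bound with $A=\sqrt\tau$, as (ii) permits, and $t=\eta$. The failure probability is at most $\exp\big(-\lambda(\eta L)^2/(19\sqrt\kappa)\big)$. For small $\kappa$ this is at most $\varepsilon/(48c_0)$.

*Overlaps.* For $u\in S$, use the upper tail bound with $A=\tau$, $t=\eta$ and $m=\langle x^*,u\rangle_w+2\eta\le15/L$, as (10) permits. The probability that $\langle x,u\rangle_w>\langle x^*,u\rangle_w+3\eta$ is at most $\exp\big(-\lambda(\eta L)^2L/(15\kappa)\big)$. For small $\kappa$ this is at most $k^{-2}$. Outside these events, (iii) gives

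$$
w(x\cap u)\le w(P\cap u)+\langle x,u\rangle_w\le w(x^*\cap u)+4\eta\quad\text{for all }u\in S.
$$

Given correct guesses, (9) thus holds with probability at least $\varepsilon/(12c_0)-\varepsilon/(48c_0)-1/k\ge\varepsilon/(24c_0)$. This completes the proofs of Proposition 1 and Theorem 3. ∎

## 5. Conclusion

For Gaussian scores with nonnegative means and bounded coefficients of variation, the cost of allowing many entries depends on the covariance. With a fixed number of factors and a budgeted oracle, any fixed accuracy can be reached in time polynomial in $n$ and $k$. With arbitrary covariance and a linear oracle, the time needed for a small fixed error is $n^{\Theta(\log k)}$ under Gap-ETH. For matchings and matroid intersections in a factor model, the bound on the variances is unnecessary once $k$ is large.

Two questions remain. One is whether Theorem 3 extends to many small independent blocks of correlated items, such as the games of a fantasy slate. The other is whether constraints that link the entries, such as disjointness, can be handled in time polynomial in $k$.

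## Appendix: Proof of Lemma 1

Write the variables as $X_i=m_i+\langle v_i,g\rangle$, with $m_i\ge0$ and $g$ a standard Gaussian vector. Put

$$
W_i=X_i-\max_{j\ne i}X_j,\qquad p_i=\Pr(W_i>0).
$$

Deleting $X_i$ lowers the expected maximum by $\Delta_i=\mathbb EW_i^+$. If some $p_i=0$, we are done.

Otherwise the $v_i$ are distinct, and the polyhedra $A_i=\{g:W_i\ge0\}$ have disjoint nonempty interiors and cover the space. No facet of $A_i$ is defined by two constraints $X_i\ge X_j$ and $X_i\ge X_{j'}$. If it were, one of $X_j,X_{j'}$ would be a convex combination of the other and $X_i$, and would never be the strict maximum.

Let $d_{ij}=|v_i-v_j|$, and let $s_{ij}$ be the Gaussian surface measure of $A_i\cap A_j$. We use three facts.

First, the outer normal of $A_i$ along $A_j$ is $(v_j-v_i)/d_{ij}$. The divergence theorem gives $\mathbb E[g\mathbf 1_{A_i}]=\sum_{j\ne i}s_{ij}(v_i-v_j)/d_{ij}$. Taking the inner product with $v_i$ and summing over $i$, we obtain

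$$
\mathbb E\max_iX_i=\sum_im_ip_i+\frac12\sum_i\sum_{j\ne i}d_{ij}s_{ij}.\tag{11}
$$

Second, $W_i$ is concave in $g$, so $t\mapsto\Pr(W_i\ge t)$ is log-concave (Prékopa 1973). Raising the level from $0$ to $t$ moves the facet along $A_j$ inward by $t/d_{ij}$. The derivative at $0$ is therefore $-\lambda_i$, where $\lambda_i=\sum_{j\ne i}s_{ij}/d_{ij}$. It follows that $\Pr(W_i\ge t)\le p_ie^{-\lambda_it/p_i}$, and integrating gives $\Delta_i\le p_i^2/\lambda_i$.

Third, let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $z_i=\Phi^{-1}(1-p_i)$. The Gaussian isoperimetric inequality (Borell 1975) gives $\sum_{j\ne i}s_{ij}\ge\phi(z_i)$. The normal tail bound gives $\phi(z_i)\ge z_ip_i$.

At least $N/2$ indices have $p_i\le2/N$. For large $N$, each of them has $z_i\ge\sqrt{\ln N}$. For these indices, Cauchy–Schwarz yields

$$
\sum_{j\ne i}d_{ij}s_{ij}\ge\frac{\big(\sum_{j\ne i}s_{ij}\big)^2}{\lambda_i}\ge\frac{z_i^2p_i^2}{\lambda_i}\ge\Delta_i\ln N.
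$$

Substituting into (11) and using $m_i\ge0$ gives $\mathbb E\max_iX_i\ge\frac14N\ln N\cdot\min_i\Delta_i$. ∎
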